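# Uniqueness for vectorial phase retrieval from finitely many images

Claude

*Autonomous unpublished manuscript*

**Abstract.** An image formed at high numerical aperture (NA) is a sum of squared Fourier moduli, one for each component of the field. We prove that $4R-1$ such images, taken with fixed astigmatic phase diversities, determine every integrable $R$-component field on the aperture up to a constant unitary matrix. No smoothness, genericity or polarization model is assumed of the field, and linear growth in $R$ is necessary for quadratic diversities. The result covers fields of unknown polarization and partially coherent fields with $R$ modes. It follows from a support theorem of Titchmarsh type for kernels of finite rank. In the standard vectorial model with $\mathrm{NA}\le 0.985$, three images determine every pupil function, and they can be obtained from defocus and a circular polarizer alone. As an application, we verify the metric subregularity condition for alternating projections and obtain local linear convergence for noisy data.

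## 1. Introduction

*Phase retrieval* asks for the field in the pupil of an optical system, given intensity images recorded near its focus. Usually each image is taken after a known phase, the *phase diversity*, has been added in the pupil. At low NA the field is scalar and an image is the squared modulus of one Fourier transform. At high NA polarization matters, and an image is a sum of up to six such terms. Partially coherent light leads to sums of the same kind, with one term for each mode. Thao, Soloviev, Luke and Verhaegen [1] extended projection algorithms to the high-NA setting. They do not address whether the images determine the field, and their convergence criteria rest on a metric subregularity assumption that they leave unverified. How to choose diversities that guarantee such an assumption was raised as an open question, already for scalar fields, in [2].

Most uniqueness results concern scalar fields. Jaming [3] showed that a compactly supported function is determined by a suitable infinite sequence of quadratic diversities. Without a support condition no finite family suffices on the line [5], although three amplitude masks do [4]. In the plane, all defocused images together fail to distinguish opposite vortices [6, 7], and astigmatism has been proposed as a remedy [8]. Local linear convergence of alternating projections is known for random masks [9].

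For several components an image no longer factors as an entire function times its conjugate, which removes the usual starting point of the scalar theory. Phase-space tomography determines a partially coherent field from a continuum of lens settings [10]. Fields with few components are nevertheless reconstructed in practice from finitely many images [11–14]. In finite dimensions, $4R+1$ specially designed bases suffice for states of rank $R$ [15]. Vandermeulen [16] studies the related problem of identifying low-rank measures from projections in several directions. To our knowledge, it has not been shown that finitely many phase diversities determine all aperture-limited fields with even two components.

In this paper we prove that $4R-1$ astigmatic images determine **every** integrable field with $R$ components, up to the unavoidable constant unitary matrix (Theorem 5.1). For quadratic diversities the order $R$ is optimal (Theorem 5.5). In particular, eleven images without polarization analysis determine a fully polarized field up to a global phase, apart from an explicit family of polarization patterns (Corollary 5.2). If the polarization follows the model of [1], three images suffice (Theorem 5.3).

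The proof has a simple discrete ancestor. The outermost nonzero diagonal of a matrix of rank $N$ has at most $N$ nonzero entries. Roth [17] and Forbes and Shpilka [18] used this to reduce low-rank recovery to sparse recovery. An integrable kernel has no outermost diagonal, since it may oscillate and vanish to infinite order at the edge of its support. We construct a substitute as a limit under complex exponential weights and show that it consists of at most $N$ points, counted with multiplicity. The selection of the weights is inspired by the Wiman–Valiron method [20] and by the subharmonic approach to the Titchmarsh–Lions theorem [19, Chapter 16].

Sections 1.1 and 1.2 fix the notation and the imaging model, and section 2 restates the problem in terms of kernels. The support theorem is proved in section 3. Diversities satisfying its hypothesis are constructed in section 4. Section 5 contains the uniqueness results, and section 6 applies the support theorem to alternating projections.

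### 1.1. Mathematical notation

We write $\mathrm j$ for the imaginary unit. The product $x\cdot y=\sum_l x_ly_l$ is bilinear, also for complex vectors. The aperture is
$$\mathcal P\equiv\{k\in\mathbb R^2 \mid |k|\le \mathrm{NA}\},\qquad 0<\mathrm{NA}<1 .$$
Measures are finite and complex, and integrable functions are regarded as measures. We put $\mu(f)=\int f\,d\mu$ and $\mathcal F\mu(x)=\mu(e^{-\mathrm jx\cdot k})$. The map $\pi(p,q)\equiv p-q$ sends a measure $X$ on $\mathcal P^2$ to its image measure $\pi_*X$. We say that $X$ has *rank at most $N$* if it is a sum of $N$ products $a\otimes b$ of measures on $\mathcal P$. An *analytic kernel* is a finite sum of products $f(p)g(q)$, where $f,g$ are complex-valued and real-analytic near $\mathcal P$.

A *cluster* is a distribution $\Lambda$ on $\mathbb R^2$ with finite support. Its *length* is the dimension of $\{P\Lambda\mid P\text{ a polynomial}\}$. By Hermite interpolation, this space contains all smooth multiples of $\Lambda$. A combination of $N$ Dirac masses has length at most $N$. The clusters of length at most two are
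$$\alpha\delta_q+\beta\delta_{q'}\quad\text{and}\quad \alpha\delta_q+v\cdot\nabla\delta_q\qquad(\alpha,\beta\in\mathbb C,\ v\in\mathbb C^2).\tag{1}$$

### 1.2. Vectorial point-spread-functions

The image of a field $u=(u_1,\dots,u_R)\in L^1(\mathcal P;\mathbb C^R)$ under a real phase diversity $\phi$ is
$$I(u,\phi)\equiv\sum_{c=1}^R\big|\mathcal F(u_ce^{\mathrm j\phi})\big|^2 .\tag{2}$$
Let $k_3\equiv\sqrt{1-|k|^2}$ and $\mathbf k\equiv(k_1,k_2,k_3)$. *Defocus* is the diversity $zk_3$ with $z\in\mathbb R$. *Astigmatism* is the diversity
$$\phi_t(k)\equiv t\cdot Z(k),\qquad Z(k)\equiv(k_1^2-k_2^2,\ 2k_1k_2),\qquad t\in\mathbb R^2 .$$

In the model of [1], the lens turns the two linear polarizations into
$$\mathbf E_X=\Big(1-\frac{k_1^2}{1+k_3},\,-\frac{k_1k_2}{1+k_3},\,-k_1\Big),\qquad \mathbf E_Y=\Big(-\frac{k_1k_2}{1+k_3},\,1-\frac{k_2^2}{1+k_3},\,-k_2\Big).$$
A scalar pupil function $u$ produces the six-component field $(\mathbf E_Xu,\mathbf E_Yu)$ in unpolarized light. In circularly polarized light it produces $\mathbf E_+u$, where
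$$\mathbf E_+\equiv\frac{\mathbf E_X+\mathrm j\mathbf E_Y}{\sqrt2}=\frac{\big(1-w^2,\ \mathrm j(1+w^2),\ -2w\big)}{\sqrt2\,(1+|w|^2)},\qquad w(k)\equiv\frac{k_1+\mathrm jk_2}{1+k_3}.$$
The corresponding Gram kernels are
$$K^+(p,q)\equiv\mathbf E_+(p)\cdot\overline{\mathbf E_+(q)}=\frac{\big(1+w(p)\overline{w(q)}\big)^2}{(1+|w(p)|^2)(1+|w(q)|^2)},\tag{3}$$
$$K^0(p,q)\equiv\mathbf E_X(p)\cdot\mathbf E_X(q)+\mathbf E_Y(p)\cdot\mathbf E_Y(q)=2\,\Re K^+(p,q).\tag{4}$$

## 2. Problem formulation

### 2.1. Vectorial phase retrieval

The problem is to recover $u$ from the images $I(u,\phi_d)$, $d=1,\dots,m$. These depend only on the *mutual intensity*
$$\rho_u\equiv\sum_{c=1}^R u_c\otimes\overline{u_c},$$
so $\rho_u$ is the most that can be recovered.

**Fact 2.1 (trivial ambiguity).** *Two $R$-component fields satisfy $\rho_u=\rho_v$ if and only if $v=Uu$ for a constant unitary matrix $U$.*

**Proof.** For continuous $f$ we have $\rho_u(f\otimes\bar f)=|\int fu|^2$. If $\rho_u=\rho_v$, then $\int fu\mapsto\int fv$ is a well-defined linear isometry between subspaces of $\mathbb C^R$. Any unitary extension $U$ satisfies $v=Uu$. The converse is clear. $\square$

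### 2.2. Kernel models

Expanding (2) gives
$$I(u,\phi)=\mathcal F\,\pi_*(K\rho_u),\qquad K(p,q)=e^{\mathrm j(\phi(p)-\phi(q))}.\tag{5}$$
We write $K_t$ for the kernel of the astigmatism $\phi_t$. The image of a scalar pupil function $u$ in unpolarized or circularly polarized light is also of the form $\mathcal F\pi_*(K\rho_u)$, with $K$ multiplied by $K^0$ or $K^+$ respectively.

Two fields with the same images thus give a measure $X=\rho_u-\rho_v$ of rank at most $2R$ with $\pi_*(K_dX)=0$ for each kernel $K_d$ in use. We shall control such measures by a finite-dimensional condition.

**Definition 2.2 (separating kernels).** Analytic kernels $K_1,\dots,K_m$ are *$N$-separating* if the following holds for every $\tau\in\mathbb R^2\setminus\{0\}$. No nonzero cluster of length at most $N$ supported in $\mathcal P\cap(\mathcal P-\tau)$ annihilates all the functions $q\mapsto K_d(q+\tau,q)$.

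**Remark 2.3 (common factors).** Multiplying all $K_d$ by one analytic kernel without zeros on $\mathcal P^2$ preserves this property, because the factor can be absorbed into the cluster.

## 3. Geometry of finite-rank kernels

### 3.1. Analytic norms

For $0<\varepsilon\le1$, let $\mathfrak A$ be the space of $f\in C^\infty(\mathcal P)$ with
$$\|f\|\equiv\sum_{\alpha\in\mathbb N_0^2}\frac{\varepsilon^{|\alpha|}}{\alpha!}\max_{\mathcal P}|\partial^\alpha f|<\infty .$$
Leibniz' rule gives $\|fg\|\le\|f\|\|g\|$. The space contains all polynomials, and
$$\|e^{\zeta\cdot k}\|\le e^{3|\zeta|}\qquad(\zeta\in\mathbb C^2).\tag{6}$$
Any given function that is real-analytic near $\mathcal P$ belongs to $\mathfrak A$ when $\varepsilon$ is small.

The bounded $n$-linear forms on $\mathfrak A$ make up a Banach space, whose norm we denote by $\|\cdot\|_*$. A measure $\mu$ on $\mathcal P^n$ is such a form, with
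$$\|\mu\|_*=\sup\{|\mu(f_1\otimes\dots\otimes f_n)| \mid \|f_1\|,\dots,\|f_n\|\le1\}.$$
This is at most the total variation of $\mu$, and it is positive if $\mu\ne0$. Multiplication of forms by $f_1\otimes\dots\otimes f_n$ has norm at most $\prod\|f_i\|$. Throughout this section the index $l\in\{1,2\}$ labels coordinates.

The reason for using analytic test functions is that division is bounded on $\mathfrak A$.

**Lemma 3.1 (division).** *Let $\kappa\in\mathbb R^2$.*

*(i) If $\kappa\in\mathcal P$, every $f\in\mathfrak A$ can be written as $f=f(\kappa)+\sum_l(k-\kappa)_lf_l$ with $\|f_l\|\le\|f\|/\varepsilon$.*

*(ii) For all sufficiently small $\varepsilon$ there is a constant $C$ such that*
$$\|b\|_*\le|b(1)|+C\sum_l\|(k-\kappa)_l\,b\|_*\qquad(b\in\mathfrak A^*).\tag{7}$$
*If $\kappa\notin\mathcal P$, the term $|b(1)|$ can be omitted.*

**Proof.** (i) Take $f_l(k)=\int_0^1(\partial_lf)(\kappa+s(k-\kappa))\,ds$. Then
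$$\max|\partial^\alpha f_l|\le\frac{\max|\partial^{\alpha+e_l}f|}{|\alpha|+1}.$$
The bound follows from $(\alpha+e_l)!\le(|\alpha|+1)\,\alpha!$.

(ii) For $\kappa\in\mathcal P$, apply $b$ to the decomposition in (i). Otherwise choose $\varepsilon$ so that $|k-\kappa|^{-2}\in\mathfrak A$, and use $f=\sum_l(k-\kappa)_lf_l$ with $f_l=(k-\kappa)_l|k-\kappa|^{-2}f$. $\square$

### 3.2. Exponential weights

We use two classical facts about nonzero compactly supported measures $\gamma$ on $\mathbb R$; see [19, Theorem 4.3.3] and [21]. First, $\max\operatorname{supp}\gamma$ is additive under convolution (Titchmarsh's theorem). Second,
$$\limsup_{\lambda\to+\infty}\frac1\lambda\log\Big|\int e^{\lambda s}\,d\gamma(s)\Big|=\max\operatorname{supp}\gamma .\tag{8}$$

The next lemma finds one sequence of weights that turns several measures into approximate eigenvectors at once.

**Lemma 3.2 (simultaneous concentration).** *Let $\mu_i$ be finitely many nonzero measures, where $\mu_i$ lives on $\mathcal P^{n_i}$. Let $\sigma_i=\pm k^{(1)}\pm\dots\pm k^{(n_i)}$ be a signed sum of its variables, and put*
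$$H_i(y)\equiv\max_{\operatorname{supp}\mu_i}y\cdot\sigma_i\qquad(y\in\mathbb R^2).$$
*Suppose that every $H_i$ is differentiable at $\eta\ne0$, with gradient $s_i$. Then for each $\varepsilon$ there are $\lambda_\nu\to\infty$ and $\zeta_\nu=\lambda_\nu\eta+o(\lambda_\nu)$ in $\mathbb C^2$ such that the measures $\mu_i^\nu\equiv e^{\zeta_\nu\cdot\sigma_i}\mu_i$ satisfy, for all $i$ and $l$,*
$$\log\|\mu_i^\nu\|_*=\lambda_\nu H_i(\eta)+o(\lambda_\nu),\tag{9}$$
$$\|(\sigma_i-s_i)_l\,\mu_i^\nu\|_*=o\big(\|\mu_i^\nu\|_*\big).\tag{10}$$

**Proof.** Define
$$\psi_i(\zeta)\equiv\log\|e^{\zeta\cdot(\sigma_i-s_i)}\mu_i\|_* .$$
By (6), $\psi_i$ is globally Lipschitz. It is a continuous supremum of logarithms of moduli of entire functions, so it is subharmonic on $\mathbb C^2=\mathbb R^4$. Moreover,
$$\psi_i(\zeta)\le C+H_i(\Re\zeta)-s_i\cdot\Re\zeta .\tag{11}$$
Homogeneity gives $H_i(\eta)=s_i\cdot\eta$. In particular, $\psi_i(\lambda\eta)\le C$ for $\lambda>0$.

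*Step 1: a common sequence of scales.* Let $\delta>0$. The function $\ell_i=\eta\cdot(\sigma_i-s_i)$ has maximum $0$ on $\operatorname{supp}\mu_i$. Hence the measure $\max\{\ell_i+\delta,0\}\,\mu_i$ is nonzero, and it does not annihilate some monomial $P_i$. The image $\gamma_i$ of $P_i\mu_i$ under $\ell_i$ therefore satisfies $\max\operatorname{supp}\gamma_i>-\delta$. Since a monomial is a tensor product of elements of $\mathfrak A$,
$$\Big|\int e^{\lambda s}\,d\gamma_i(s)\Big|\le C_\delta\, e^{\psi_i(\lambda\eta)}.$$
Apply Titchmarsh's theorem and (8) to the convolution of all the $\gamma_i$, and let $\delta\to0$. This gives $\limsup\lambda^{-1}\sum_i\psi_i(\lambda\eta)\ge0$. Each $\psi_i(\lambda\eta)$ is bounded above, so there are $\lambda_\nu\to\infty$ with $\psi_i(\lambda_\nu\eta)=o(\lambda_\nu)$ for every $i$.

*Step 2: small gradients on average.* Choose $r_\nu\to\infty$ with $r_\nu=o(\lambda_\nu)$ and $\psi_i(\lambda_\nu\eta)=o(r_\nu)$ for every $i$. Fix $i$ and put
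$$g_\nu(\xi)\equiv\psi_i(\lambda_\nu\eta+r_\nu\xi)/r_\nu\qquad(|\xi|\le1).$$
These functions are subharmonic and uniformly Lipschitz, and $g_\nu(0)\to0$. By (11) and the differentiability of $H_i$ at $\eta$, we have $\max g_\nu\le o(1)$. Every subsequential limit thus attains its maximum $0$ at the origin and vanishes identically. Hence $g_\nu\to0$ uniformly.

Caccioppoli's inequality for the nonnegative subharmonic function $g_\nu+\max|g_\nu|$ gives
$$\int_{|\xi|<1/2}|\nabla g_\nu|^2\le C\max|g_\nu|^2\to0 .$$
Consequently the mean $\theta_\nu$ of $\sum_i|\nabla\psi_i|^2$ over the ball $|\zeta-\lambda_\nu\eta|<r_\nu/2$ tends to zero.

*Step 3: choice of the weights.* Take $L_\nu\to\infty$ with $L_\nu\le r_\nu/4$ and $L_\nu^4\theta_\nu\to0$. Averaging over centres in the ball $|\zeta-\lambda_\nu\eta|<r_\nu/4$, we find a point $\zeta_\nu$ in that ball with
$$\int_{|\zeta-\zeta_\nu|<L_\nu}\sum_i|\nabla\psi_i|^2\le CL_\nu^4\theta_\nu\to0 .$$
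The Lipschitz property gives $\psi_i(\zeta_\nu)=o(\lambda_\nu)$, which is (9).

The functions $\xi\mapsto\psi_i(\zeta_\nu+\xi)-\psi_i(\zeta_\nu)$ are uniformly Lipschitz and vanish at $0$, and their gradients tend to zero in $L^2_{\rm loc}$. They therefore tend to zero locally uniformly. Equivalently, the norm of the entire form-valued function
$$\xi\mapsto e^{\xi\cdot(\sigma_i-s_i)}\mu_i^\nu/\|\mu_i^\nu\|_*$$
tends to $1$ locally uniformly. By Cauchy's estimate on a disc of radius $L$, the upper limit of the norm of each partial derivative at $0$ is at most $1/L$. As $L$ is arbitrary, (10) follows. $\square$

Applying the lemma to the components of a field one at a time would not control cancellation between them. We therefore apply it to their exterior products. For an alternating $(i-1)$-linear form $\omega$ and a linear form $b$, put
$$(\omega\wedge b)(f_1,\dots,f_i)\equiv\sum_{r=1}^i(-1)^{i-r}\,\omega(f_1,\dots,\widehat{f_r},\dots,f_i)\,b(f_r).$$
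Thus $(b_1\wedge\dots\wedge b_i)(f_1,\dots,f_i)=\det[b_r(f_s)]$, and
$$\|\omega\wedge b\|_*\le i\,\|\omega\|_*\|b\|_* .\tag{12}$$
If $\omega=b_1\wedge\dots\wedge b_{i-1}$, then also
$$\|\omega\wedge b\|_*\ge\|\omega\|_*\operatorname{dist}\big(b,\operatorname{span}\{b_1,\dots,b_{i-1}\}\big).\tag{13}$$
Indeed, as a function of $f_i$, the form $\omega\wedge b$ equals $\omega(f_1,\dots,f_{i-1})\,b$ plus an element of that span.

**Proposition 3.3 (limits of weighted subspaces).** *Let $a_1,\dots,a_N$ be linearly independent measures on $\mathcal P$. Suppose that (10) holds for a sequence $\zeta_\nu$, points $s_i\in\mathbb R^2$, and*
$$\mu_i=a_1\wedge\dots\wedge a_i,\qquad\sigma_i=k^{(1)}+\dots+k^{(i)}\qquad(i=1,\dots,N).$$
*Put $s_0=0$, and let $\varepsilon$ be so small that Lemma 3.1(ii) holds at every $\kappa_i\equiv s_i-s_{i-1}$. Then, along a subsequence, the spaces $e^{\zeta_\nu\cdot k}\operatorname{span}\{a_1,\dots,a_N\}$ have bases that converge in norm to a basis of an $N$-dimensional space $V$. Every element of $V$ is a cluster of length at most $N$ supported in $\mathcal P$.*

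**Proof.** Let $V_i^\nu=e^{\zeta_\nu\cdot k}\operatorname{span}\{a_1,\dots,a_i\}$. Riesz' lemma in finite dimensions provides $a_i^\nu\in V_i^\nu$ with
$$\|a_i^\nu\|_*=\operatorname{dist}(a_i^\nu,V_{i-1}^\nu)=1 .$$
Put $\omega_i^\nu=a_1^\nu\wedge\dots\wedge a_i^\nu$, with $\omega_0^\nu=1$ and $\sigma_0=0$. By (12) and (13), $1\le\|\omega_i^\nu\|_*\le i!$. Since $\omega_i^\nu$ is a multiple of $\mu_i^\nu$, (10) gives $(\sigma_i-s_i)_l\,\omega_i^\nu\to0$. We have the product rule
$$(\sigma_i-s_i)_l\,\omega_i^\nu=\big[(\sigma_{i-1}-s_{i-1})_l\,\omega_{i-1}^\nu\big]\wedge a_i^\nu+\omega_{i-1}^\nu\wedge\big[(k-\kappa_i)_l\,a_i^\nu\big].$$
The first term on the right tends to zero by (12), so the second does too. By (13),
$$\operatorname{dist}\big((k-\kappa_i)_l\,a_i^\nu,\ V_{i-1}^\nu\big)\to0 .\tag{14}$$

We show by induction on $i$, passing to subsequences, that $a_i^\nu$ converges in norm. Suppose $a_r^\nu\to\alpha_r$ for $r<i$. These limits are linearly independent because $\|\omega_{i-1}^\nu\|_*\ge1$. Hence every bounded sequence with terms in $V_{i-1}^\nu$ has a subsequence converging to an element of $\operatorname{span}\{\alpha_r\mid r<i\}$. By (14), the same holds for the two bounded sequences $(k-\kappa_i)_l\,a_i^\nu$. We may also assume that $a_i^\nu(1)$ converges. Then (7) shows that $a_i^\nu$ is a Cauchy sequence. Its limit satisfies
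$$(k-\kappa_i)_l\,\alpha_i\in\operatorname{span}\{\alpha_r\mid r<i\}.$$

The space $V=\operatorname{span}\{\alpha_1,\dots,\alpha_N\}$ thus has dimension $N$ and is invariant under multiplication by $k_1$ and $k_2$. It is the direct sum of the generalized joint eigenspaces of these commuting operators, and the joint eigenvalues are the $\kappa_i$. Each $\kappa_i$ has a joint eigenvector, so $\kappa_i\in\mathcal P$ by the last assertion of Lemma 3.1.

An element $b$ of the generalized eigenspace for $\kappa_i$ satisfies $(k-\kappa_i)^\beta b=0$ whenever $|\beta|=N$. Applying Lemma 3.1(i) $N$ times shows that $b(f)$ depends only on the Taylor polynomial of $f$ of degree $N-1$ at $\kappa_i$. So $V$ consists of clusters in $\mathcal P$. Their length is at most $N$ because $V$ is invariant. $\square$

### 3.3. Support theorem

**Theorem 3.4 (supports of finite-rank kernels).** *Let $K_1,\dots,K_m$ be $N$-separating, let $X$ be a measure on $\mathcal P^2$ of rank at most $N$, and let $D\subset\mathbb R^2$ be a compact convex set containing $0$. If every $\pi_*(K_dX)$ is supported in $D$, then $\pi(\operatorname{supp}X)\subset D$. In particular, if every $\pi_*(K_dX)$ vanishes, then $X$ is supported on the diagonal $p=q$.*

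**Proof.** Suppose not. Let $H$ and $H_D$ be the support functions of $\pi(\operatorname{supp}X)$ and $D$. Then $H>H_D\ge0$ on a nonempty open set. Write $X=\sum a_i\otimes b_i$ with the least possible number of terms, so that each of the families $(a_i)$ and $(b_i)$ is linearly independent. Consider the following measures and signed sums:

- $X$, with $\sigma=p-q$;
- each $a_1\wedge\dots\wedge a_i$, with the sum of its variables;
- each $b_1\wedge\dots\wedge b_i$, with minus the sum of its variables.

Convex functions are differentiable almost everywhere. We can therefore choose $\eta$ with $H(\eta)>H_D(\eta)$ at which all the associated support functions are differentiable. Put $\tau=\nabla H(\eta)$. Since $\tau\cdot\eta=H(\eta)>0$, we have $\tau\ne0$.

The gradients at $\eta$ do not depend on $\varepsilon$. Fix $\varepsilon$ so small that the factors of all $K_d$ lie in $\mathfrak A$ and the smallness condition of Proposition 3.3 holds for both families. Take $\zeta_\nu$ from Lemma 3.2. Apply Proposition 3.3 to $(a_i)$ with the sequence $\zeta_\nu$, and then to $(b_i)$ with the sequence $-\zeta_\nu$. Call the limit spaces $V$ and $W$.

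The normalized measures
$$X_\nu\equiv e^{\zeta_\nu\cdot(p-q)}X\big/\|e^{\zeta_\nu\cdot(p-q)}X\|_*$$
are linear combinations of the tensor products of the two convergent bases. The limiting tensor products are linearly independent, so the coefficients are bounded. Along a subsequence, $X_\nu$ thus converges in norm to some $Y\in V\otimes W$ with $\|Y\|_*=1$. This is a distribution with finite support in $\mathcal P^2$, and (10) gives
$$(p-q-\tau)_l\,Y=0\qquad(l=1,2).$$

Define $\Lambda\in W$ by $\Lambda(g)=Y(1\otimes g)$. For smooth $F$, the difference $F(p,q)-F(q+\tau,q)$ is a combination of the $(p-q-\tau)_l$ with smooth coefficients. Therefore
$$Y(F)=\Lambda\big(F(\cdot+\tau,\cdot)\big).\tag{15}$$
It follows that $\Lambda$ is a nonzero cluster of length at most $N$ supported in $\mathcal P\cap(\mathcal P-\tau)$.

Finally, the hypothesis on $\pi_*(K_dX)$ gives
$$\big|X\big(K_d\,e^{\zeta_\nu\cdot(p-q)}\big)\big|\le Ce^{H_D(\Re\zeta_\nu)}.$$
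Together with (9), this yields
$$|X_\nu(K_d)|\le\exp\big(\lambda_\nu(H_D(\eta)-H(\eta))+o(\lambda_\nu)\big)\to0 .$$
Thus $Y(K_d)=0$ for all $d$. By (15), this contradicts Definition 2.2. $\square$

## 4. Construction of separating diversities

For astigmatism we have
$$K_t(q+\tau,q)=e^{\mathrm jt\cdot y},\qquad y=Z(q+\tau)-Z(q).$$
The map $q\mapsto y$ is affine with determinant $4|\tau|^2$, so it preserves the length of clusters when $\tau\neq0$. Consequently $(K_t)_{t\in T}$ is $N$-separating under the following condition:

**(S)** No nonzero cluster of length at most $N$ in the disc $|y|\le2\,\mathrm{NA}^2$ annihilates all $e^{\mathrm jt\cdot y}$, $t\in T$.

Our first construction uses the hyperbolic cross, as in Sauer's work on Prony's method [22].

**Proposition 4.1 (explicit astigmatisms).** *If $0<2h\,\mathrm{NA}^2<\pi$, then* (S) *holds for*
$$T_{N,h}\equiv\{h(i_1,i_2)\mid i_1,i_2\in\mathbb N_0,\ (i_1+1)(i_2+1)\le N\}.$$

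**Proof.** Let $\Lambda$ be a cluster of length at most $N$ in the disc that annihilates these exponentials. Put $\chi(y)=(e^{\mathrm jhy_1},e^{\mathrm jhy_2})$. The polynomials $P$ with $(P\circ\chi)\Lambda=0$ form an ideal of codimension at most $N$. For any monomial order, its standard monomials form a basis of the quotient, and every divisor of a standard monomial is standard. A monomial with exponent $(i_1,i_2)$ has $(i_1+1)(i_2+1)$ divisors. Hence all standard exponents lie in $T_{N,h}/h$, and $\Lambda(P\circ\chi)=0$ for every polynomial $P$.

The map $\chi$ is injective on the disc and locally biholomorphic. The functions $P\circ\chi$ therefore have arbitrary finite jets on $\operatorname{supp}\Lambda$, so $\Lambda=0$. $\square$

The set $T_{N,h}$ has about $N\log N$ elements. We remove the logarithm by counting dimensions. The reduction to clusters at a single point in part (ii) below follows an idea of Buczyński, Januszkiewicz, Jelisiejew and Michałek [23].

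We use the following facts about the Hilbert scheme of points [24–26]. The ideals $J$ of codimension $N$ in $\mathbb C[y_1,y_2]$ form a smooth quasi-projective variety of dimension $2N$. The algebras $\mathbb C[y]/J$ form an algebraic vector bundle of rank $N$ over it. The map sending $J$ to its unordered $N$-tuple of zeros, counted with multiplicity, is a proper morphism. The ideals whose only zero is the origin form a subvariety of dimension $N-1$.

**Proposition 4.2 (generic astigmatisms).** *For almost every $(t_1,\dots,t_m)\in(\mathbb R^2)^m$ the following hold.*

*(i) If $m\ge3N-2$, then $\{t_1,\dots,t_m\}$ satisfies* (S).

*(ii) If $m\ge2N-1$, then $\{ht_1,\dots,ht_m\}$ satisfies* (S) *for all sufficiently small $h>0$.*

**Proof.** Let $\mathcal Y$ be the complex manifold of pairs $(J,[\Lambda])$, where $[\Lambda]$ is a nonzero linear form on $\mathbb C[y]/J$ taken up to scalars. It has dimension $3N-1$.

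Every nonzero cluster of length at most $N$ occurs in such a pair, with the zero set of $J$ equal to its support. To see this, start with its annihilator ideal, whose codimension is its length. Let $\mathfrak m$ be the maximal ideal of a point of the support. Replacing $J$ by a hyperplane of $J$ that contains $\mathfrak mJ$ raises the codimension by one and keeps the zero set.

Let $M_l$ denote multiplication by $y_l$ on $\mathbb C[y]/J$. The equation
$$\Lambda(e^{\mathrm jt\cdot y})\equiv\Lambda\big(\exp(\mathrm jt_1M_1+\mathrm jt_2M_2)\,1\big)=0,$$
in which $t_1,t_2$ denote the coordinates of $t\in\mathbb R^2$, defines a closed analytic subset $\mathcal Z(t)\subset\mathcal Y$. At a fixed point of $\mathcal Y$, the left side is a nonzero real-analytic function of $t$, since its Taylor coefficients give the moments of $\Lambda$. So that point lies outside $\mathcal Z(t)$ for almost every $t$.

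Let $\mathcal Y'\subset\mathcal Y$ be a closed analytic set of dimension less than $m$. Choose a point in each of its countably many irreducible components. For almost every $t$, the set $\mathcal Z(t)$ misses all these points, so intersecting with it lowers the dimension. Induction and Fubini's theorem give
$$\mathcal Y'\cap\bigcap_{d=1}^m\mathcal Z(t_d)=\emptyset\tag{16}$$
for almost every $m$-tuple. The exceptional set is measurable because it is $\sigma$-compact.

(i) Let $\mathcal Y'$ consist of the pairs for which the zeros of $J$ sum to $0$. Translations identify $\mathcal Y$ with $\mathbb C^2\times\mathcal Y'$, so $\dim\mathcal Y'=3N-3$. They also preserve each $\mathcal Z(t)$. Hence (16) gives $\bigcap_d\mathcal Z(t_d)=\emptyset$.

(ii) Let $\mathcal Y'$ consist of the pairs for which the origin is the only zero of $J$. Then $\dim\mathcal Y'=2N-2$. By properness, the tuples of zeros arising from $\bigcap_d\mathcal Z(t_d)$ form a closed set, and by (16) this set omits $(0,\dots,0)$. So there is $r>0$ such that no nonzero cluster of length at most $N$ in $|y|<r$ annihilates all $e^{\mathrm jt_d\cdot y}$. A dilation gives (S) whenever $2h\,\mathrm{NA}^2<r$. $\square$

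At high NA, polarization can itself act as a diversity.

**Proposition 4.3 (vectorial kernels).** *Let $\mathrm{NA}\le0.985$. Each of the following triples is $2$-separating:*

*(i) $K^0K_t$ for $t=(0,0),(h,0),(0,h)$, where $0<2h\,\mathrm{NA}^2<\pi$;*

*(ii) $K^0$, $K^0e^{\mathrm jz(p_3-q_3)}$ and $K^+$, where $0<|z|\big(1-\sqrt{1-\mathrm{NA}^2}\big)<\pi$.*

**Proof.** On $\mathcal P$ we have $|w|^2=(1-k_3)/(1+k_3)<1/\sqrt2$. Hence $\theta\equiv\arg\big(1+w(p)\overline{w(q)}\big)$ lies in $(-\pi/4,\pi/4)$. By (3) and (4),
$$K^0>0,\qquad K^+/K^0=\tfrac12(1+\mathrm j\tan2\theta).$$
Part (i) now follows from Proposition 4.1 and Remark 2.3.

For (ii), fix $\tau\ne0$ and put $p=q+\tau$ and $g=p_3-q_3$. After absorbing $K^0$, we must show that no nonzero cluster of the form (1) annihilates $1$, $e^{\mathrm jzg}$ and $\tan2\theta$. Since $|zg|<\pi$ and $|2\theta|<\pi/2$, it suffices to prove that $q\mapsto(g,\theta)$ is injective with invertible differential.

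After a rotation, $\tau=(s,0)$ with $s>0$. Write $p=(\xi+s/2,\,y)$ and $q=(\xi-s/2,\,y)$, and put
$$\Sigma=p_3+q_3>0,\qquad\beta=4-s^2-g^2 .$$
Then $g\Sigma=-2s\xi$. The parallelogram law for the two unit wave vectors gives $4\xi^2+4y^2+\Sigma^2=\beta$. Therefore
$$\Sigma=s\sqrt{\frac{\beta-4y^2}{s^2+g^2}},\qquad\xi=-\frac{g\Sigma}{2s},$$
so $(g,y)$ are smooth coordinates for $q$. Moreover,
$$(1+p_3)(1+q_3)\big(1+w(p)\overline{w(q)}\big)=\beta/2+\Sigma-\mathrm jsy .$$
For fixed $g$ we have $y\,\partial_y\Sigma\le0$ on the whole interval $4y^2<\beta$. On that interval,
$$\partial_y\tan\theta=-s\,\frac{\beta/2+\Sigma-y\,\partial_y\Sigma}{(\beta/2+\Sigma)^2}<0 .$$
This proves both injectivity and invertibility of the differential. $\square$

## 5. Uniqueness analysis

### 5.1. Uniqueness statements

The following is the main result of the paper.

**Theorem 5.1 (uniqueness for $R$ components).** *Let $R\ge1$, and choose a finite set $T\subset\mathbb R^2$ in one of the following ways:*

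*(i) $T=\{ht_1,\dots,ht_{4R-1}\}$, for almost any $(t_1,\dots,t_{4R-1})$ and any sufficiently small $h>0$;*

*(ii) $T$ is almost any set of $6R-2$ points;*

*(iii) $T=T_{2R,h}$, with $0<2h\,\mathrm{NA}^2<\pi$.*

*Then for all $u,v\in L^1(\mathcal P;\mathbb C^R)$,*
$$I(u,\phi_t)=I(v,\phi_t)\ \text{ for all }t\in T\quad\Longleftrightarrow\quad v=Uu\ \text{ for a constant unitary matrix }U .$$
*It is enough that the images agree on a nonempty open subset of the image plane.*

**Proof.** Images are real-analytic, so agreement on an open set implies agreement everywhere. By (5), the measure $X=\rho_u-\rho_v$ then satisfies $\pi_*(K_tX)=0$ for $t\in T$. It has rank at most $2R$, and the kernels are $2R$-separating by Propositions 4.1 and 4.2. By Theorem 3.4, $X$ is supported on the diagonal. Since $X$ has an integrable density, $X=0$. Fact 2.1 gives the conclusion and its converse. $\square$

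The set $T$, including the bound on $h$, does not depend on the fields. Thus $23$ images determine the six-component field of [1] up to a constant unitary matrix, at any NA and without knowledge of $\mathbf E_X$ and $\mathbf E_Y$. Likewise, $4R-1$ images determine the mutual intensity among partially coherent scalar fields with at most $R$ modes.

For electromagnetic fields, transversality removes the unitary matrix outside an explicit family.

**Corollary 5.2 (unknown polarization).** *Let $u,v\in L^1(\mathcal P;\mathbb C^3)$ satisfy $\mathbf k\cdot u=\mathbf k\cdot v=0$. Suppose they have the same eleven images, chosen as in Theorem 5.1(i) with $R=3$. Then $v$ is a unimodular multiple of $u$, unless*
$$u=f\,\big(\mathbf k\times U^{\mathsf T}\mathbf k\big),\qquad v=Uu$$
*for a scalar function $f$ and a non-scalar unitary matrix $U$. Every such pair is transverse and has the same images under all phase diversities.*

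**Proof.** Theorem 5.1 gives $v=Uu$, so $\mathbf k\cdot u=(U^{\mathsf T}\mathbf k)\cdot u=0$. If $U$ is not scalar, the real-analytic field $\mathbf k\times U^{\mathsf T}\mathbf k$ is not identically zero. It is then nonzero almost everywhere and spans the solutions of these two equations. The last assertion follows from the same equations and (2). $\square$

When the polarization is known, three images are enough.

**Theorem 5.3 (three images).** *Let $\mathrm{NA}\le0.985$, and let $h$ and $z$ be as in Proposition 4.3. Every scalar pupil function in $L^1(\mathcal P)$ is determined within $L^1(\mathcal P)$, up to a constant phase, by either of the following:*

*(i) three unpolarized images with diversities $0$, $h(k_1^2-k_2^2)$ and $2hk_1k_2$;*

*(ii) two unpolarized images with defocus $0$ and $z$, and one in-focus image in circularly polarized light.*

**Proof.** If $u$ and $v$ have the same images, Proposition 4.3 and Theorem 3.4 apply to $X=u\otimes\bar u-v\otimes\bar v$. As above, $X=0$. $\square$

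**Remark 5.4 (defocus alone).** The third image in (ii) cannot be replaced by any number of unpolarized defocused images. Indeed, let $u_\pm=k_1\pm\mathrm jk_2$. The kernels $K^0e^{\mathrm jz(p_3-q_3)}$ are invariant under simultaneous orthogonal maps of $p$ and $q$, and $\rho_{u_\pm}$ is invariant under rotations. All images of $u_\pm$ are therefore radial. A reflection exchanges $u_+$ and $u_-$, so their images coincide. This is the vortex ambiguity of [6, 7]. Part (ii) has no counterpart in the scalar model, where polarization does not affect the image.

### 5.2. Necessary number of images

**Theorem 5.5 (linear lower bound).** *Let $\phi_1,\dots,\phi_m$ be real quadratic forms. If their images determine every bounded $R$-component field up to a constant unitary matrix, then $m\ge R/98$.*

**Proof.** A phase common to all diversities can be absorbed into the field. Adding a large multiple of $|k|^2$, we may assume that each $\phi_d$ is positive definite. Let $\Pi_n$ be the space of complex polynomials of degree at most $n$ in two variables, and put $M_n=\dim\Pi_n=\binom{n+2}{2}$.

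Fix a triangle $\Delta\subset\mathcal P$. It has seven faces: itself, three edges and three vertices. For fixed $d$, put $\Psi=\phi_d(k)-x\cdot k$ and $G_F(x)=\int_Fe^{\mathrm j\Psi}$, using area, length or point mass on the face $F$. We claim that
$$\int_FP\,e^{\mathrm j\Psi}\in\sum_{F'}\Pi_n\,G_{F'}\qquad(P\in\Pi_n),\tag{17}$$
where the polynomials on the right are in the variable $x$.

The claim is clear for vertices and for $n=0$. For the induction step it suffices to take $P=\ell Q$, with $\ell$ a coordinate function and $Q\in\Pi_{n-1}$. By positive definiteness, $\ell=e\cdot\nabla\phi_d+c$ on $F$ for some vector $e$ parallel to $F$ and some constant $c$. Hence, on $F$,
$$\ell Q\,e^{\mathrm j\Psi}=(e\cdot x+c)\,Q\,e^{\mathrm j\Psi}-\mathrm jQ\,(e\cdot\nabla_k)e^{\mathrm j\Psi}.$$
Integration by parts and the induction hypothesis prove (17).

By (17), the $d$th image of a field with components in $\mathbf 1_\Delta\Pi_n$ has the form $\sum A_{FF'}G_F\overline{G_{F'}}$. Here $A(x)$ is a Hermitian $7\times7$ matrix with entries in $\Pi_{2n}$. The $m$ images thus lie in a real vector space of dimension at most $49mM_{2n}$.

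For large $n$, take a basis $P_1,\dots,P_{M_n}$ of $\Pi_n$ and consider the fields
$$u_c=\mathbf 1_\Delta\Big(P_c+\sum_{i>R}\gamma_{ci}P_i\Big),\qquad\gamma_{ci}\in\mathbb C,\quad c=1,\dots,R .$$
Different $\gamma$ give different spans of the components, so no two of these fields are related by a unitary matrix. By hypothesis, the continuous map from $\gamma$ to the images is injective. Invariance of domain gives $2R(M_n-R)\le49mM_{2n}$. Since $M_{2n}/M_n\to4$, the result follows. $\square$

## 6. Convergence analysis

We turn to the discrete setting of [1]. Let $G=\mathcal P\cap\delta\mathbb Z^2$ be embedded in an $n\times n$ array with $n\delta>4\,\mathrm{NA}$, which is the Nyquist condition for intensities. In this section $\mathcal F$ is the unitary discrete Fourier transform. The unknown is $u:G\to\mathbb C^R$, extended by zero. We treat two models:

- **(M1)** $x=u$, with astigmatisms $\phi_1,\dots,\phi_m$ as in Theorem 5.1.
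- **(M2)** $R=1$ and $x=(\mathbf E_Xu,\mathbf E_Yu)$, with NA and astigmatisms as in Theorem 5.3(i). This is the unknown-amplitude model of [1].

In both cases the admissible $x$ form a linear space $\Omega_0$, on which the unitary group $U(R)$ acts by isometries. For data $r=(r_1,\dots,r_m)$, define
$$\mathcal G_d(x)\equiv\Big(\sum_c|\mathcal F(x_ce^{\mathrm j\phi_d})|^2\Big)^{1/2},\qquad\Omega_d\equiv\{x\mid\mathcal G_d(x)^2=r_d\},$$
where $x$ ranges over all arrays with the given number of components. With $P_\Omega$ denoting the projector onto $\Omega$, the alternating projection operator of [1] acts on $\Omega_0$ as
$$T_r\equiv P_{\Omega_0}\Big(\frac1m\sum_{d=1}^mP_{\Omega_d}\Big).$$

### 6.1. Discrete identifiability

A discrete kernel can be supported on the diagonal, so Theorem 3.4 has to be supplemented. We use the condition of Anderson and Rubin from factor analysis [27].

**Definition 6.1 (nondegenerate fields).** A field $u$ is *nondegenerate* if, for each $p\in G$, there are disjoint $R$-element sets $G_1,G_2\subset G\setminus\{p\}$ on each of which the values of $u$ form a basis of $\mathbb C^R$.

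For $R=1$ this only requires three nonzero samples. We regard $u$ as a $|G|\times R$ matrix, so that $\rho_u=uu^*$.

**Lemma 6.2 (global and infinitesimal uniqueness).** *In either model, let $\hat u$ be nondegenerate.*

*(i) If $u$ has the same sampled images as $\hat u$, then $u=\hat uU$ with $U$ unitary.*

*(ii) If the derivative of the sampled images at $\hat u$ in direction $v$ vanishes, then $v=\hat uS$ with $S^*=-S$.*

**Proof.** Put $X=\hat u\hat u^*-uu^*$ in case (i), and $X=\hat uv^*+v\hat u^*$ in case (ii). The points of $G-G$ are distinct modulo $n\delta$, so the hypothesis gives $\pi_*(K_dX)=0$ for each kernel of the model. By Theorem 3.4, the matrix $X$ is diagonal. Fix $p$, and take $G_1,G_2$ from Definition 6.1.

(i) Consider the submatrices of $\hat u\hat u^*$ and $uu^*$ with rows $\{p\}\cup G_1$ and columns $\{p\}\cup G_2$. Both are singular, and they differ at most in the entry $(p,p)$. The cofactor of that entry is nonzero, so $X_{pp}=0$. Thus $X=0$, and the proof of Fact 2.1 applies.

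(ii) For $l=1,2$, choose a vector $b_l$ supported in $\{p\}\cup G_l$ with $b_l(p)=1$ and $\hat u^*b_l=0$. Then $X_{pp}=b_1^*Xb_2=0$, so $X=0$. As $\hat u$ has full column rank, $X\hat u=0$ gives $v=\hat uS$ for some $S$. Then $\hat u(S+S^*)\hat u^*=0$ gives $S^*=-S$. $\square$

### 6.2. Convergence statements

Lemma 6.2(ii) says that the constraint sets meet non-tangentially. The passage from such a condition to linear convergence is standard, see [28]. We give a direct argument that includes noise. The positivity of the images required below is also assumed in [1].

**Theorem 6.3 (metric subregularity and linear convergence).** *In either model, let $\hat x\in\Omega_0$ come from a nondegenerate field, and suppose that all entries of $\hat r_d=\mathcal G_d(\hat x)^2$ are positive. There are $c\in(0,1)$ and $C,\varrho>0$ with the following property. For all data $r$ sufficiently close to $\hat r$, there is a $U(R)$-orbit $O_r$ of fixed points of $T_r$ with*
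$$\operatorname{dist}(\hat x,O_r)\le C\|r-\hat r\|,$$
*and every $x\in\Omega_0$ with $\operatorname{dist}(x,O_r)<\varrho$ satisfies*
$$\operatorname{dist}(T_rx,O_r)\le c\operatorname{dist}(x,O_r),\qquad(1-c)\operatorname{dist}(x,O_r)\le\|x-T_rx\|.\tag{18}$$
*In particular, $\mathrm{Id}-T_r$ is metrically subregular for $0$ on this neighbourhood, and the iterates of every such $x$ converge linearly to a point of $O_r$.*

**Proof.** On $\Omega_0$, regarded as a real Euclidean space, consider the invariant function
$$f_r(x)\equiv\frac1{2m}\sum_d\operatorname{dist}(x,\Omega_d)^2=\frac1{2m}\sum_d\|\mathcal G_d(x)-\sqrt{r_d}\|^2 .$$
It is smooth in $(x,r)$ near $(\hat x,\hat r)$, and there $T_r=\mathrm{Id}-\nabla f_r$. Its Hessian $Q$ at $(\hat x,\hat r)$ satisfies
$$\langle Qv,v\rangle=\frac1m\sum_d\|\mathcal G_d'(\hat x)v\|^2 .$$
Each $\mathcal G_d$ is $1$-Lipschitz, so $0\le Q\le\mathrm{Id}$. By Lemma 6.2(ii), the kernel of $Q$ is the tangent space $\mathcal T$ of the orbit through $\hat x$. Hence $\mathrm{Id}-Q$ has norm less than one on $\mathcal T^\perp$. Choose $c$ strictly between this norm and $1$.

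The implicit function theorem gives $x_r\in\hat x+\mathcal T^\perp$ with $\|x_r-\hat x\|\le C\|r-\hat r\|$ and $\nabla f_r(x_r)\in\mathcal T$. Let $O_r$ be its orbit, with tangent space $\mathcal T_r$ at $x_r$. The action is free near $\hat x$, so $\mathcal T_r\to\mathcal T$ as $r\to\hat r$. Invariance gives $\nabla f_r(x_r)\perp\mathcal T_r$. Thus $\nabla f_r(x_r)=0$ for $r$ near $\hat r$, and $O_r$ consists of fixed points.

Let $\operatorname{dist}(x,O_r)<\varrho$. Since $T_r$ commutes with the group action, we may assume that $x_r$ is a point of $O_r$ nearest to $x$. Then $x-x_r\in\mathcal T_r^\perp$, and
$$T_rx-x_r=\int_0^1\big(\mathrm{Id}-\nabla^2f_r(x_r+s(x-x_r))\big)(x-x_r)\,ds .$$
By continuity, $\|T_rx-x_r\|\le c\|x-x_r\|$ once $\varrho$ and $\|r-\hat r\|$ are small. This gives (18), and also $\|T_rx-x\|\le2\operatorname{dist}(x,O_r)$. The steps of the iteration are therefore bounded by a geometric sequence, which proves the last assertion. $\square$

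**Remark 6.4 (limits of the results).** The least number of astigmatic images for $R$ components lies between $R/98$ and $4R-1$, and we do not determine it exactly. The proof of Theorem 3.4 gives no modulus of stability. Accordingly, Theorem 6.3 is local, and its constants depend on the grid and on the field.

## References

[1] N. H. Thao, O. Soloviev, R. Luke and M. Verhaegen, Projection methods for high numerical aperture phase retrieval, arXiv:2107.10062.

[2] N. H. Thao, O. Soloviev and M. Verhaegen, Convex combination of alternating projection and Douglas–Rachford operators for phase retrieval, arXiv:2002.01678.

[3] P. Jaming, Uniqueness results for the phase retrieval problem of fractional Fourier transforms of variable order, arXiv:1009.3418.

[4] P. Jaming and M. Rathmair, Uniqueness of phase retrieval from three measurements, arXiv:2205.08753.

[5] X. Fang and S. Hou, The Pauli problem for finitely many quadratures, arXiv:2612.01046.

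[6] F. Gori, M. Santarsiero and G. Guattari, Coherence and the spatial distribution of intensity, *J. Opt. Soc. Am. A* 10 (1993) 673.

[7] B. Pineau, J. P. G. Ramos and M. A. Taylor, Phase retrieval for Schrödinger evolutions, arXiv:2609.30511.

[8] K. A. Nugent, A. G. Peele, H. N. Chapman and A. P. Mancuso, Unique phase recovery for nonperiodic objects, *Phys. Rev. Lett.* 91 (2003) 203902.

[9] P. Chen, A. Fannjiang and G.-R. Liu, Phase retrieval with one or two diffraction patterns by alternating projection with null initialization, arXiv:1510.07379.

[10] M. G. Raymer, M. Beck and D. F. McAlister, Complex wave-field reconstruction using phase-space tomography, *Phys. Rev. Lett.* 72 (1994) 1137.

[11] L. Tian, J. Lee, S. B. Oh and G. Barbastathis, Experimental compressive phase space tomography, *Opt. Express* 20 (2012) 8296.

[12] P. Thibault and A. Menzel, Reconstructing state mixtures from diffraction measurements, *Nature* 494 (2013) 68–71.

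[13] R. Gutiérrez-Cuevas, L. A. Alemán-Castañeda, I. Herrera, S. Brasselet and M. A. Alonso, Vectorial phase retrieval in super-resolution polarization microscopy, *APL Photonics* 9 (2024) 026106.

[14] X. Liu et al., In situ fully vectorial tomography and pupil function retrieval of tightly focused fields, arXiv:2408.14852.

[15] C. H. Baldwin, I. H. Deutsch and A. Kalev, Strictly-complete measurements for bounded-rank quantum-state tomography, *Phys. Rev. A* 93 (2016) 052105.

[16] R. A. Vandermeulen, The silhouette operator: identifiability of low-rank measures from one-dimensional projections, arXiv:2610.09687.

[17] R. M. Roth, Maximum-rank array codes and their application to crisscross error correction, *IEEE Trans. Inform. Theory* 37 (1991) 328–336.

[18] M. A. Forbes and A. Shpilka, On identity testing of tensors, low-rank recovery and compressed sensing, arXiv:1111.0663.

[19] L. Hörmander, *The Analysis of Linear Partial Differential Operators I, II*, Springer, 1983.

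[20] W. K. Hayman, The local growth of power series: a survey of the Wiman–Valiron method, *Canad. Math. Bull.* 17 (1974) 317–358.

[21] B. Ya. Levin, *Lectures on Entire Functions*, American Mathematical Society, 1996.

[22] T. Sauer, Prony's method in several variables: symbolic solutions by universal interpolation, *J. Symbolic Comput.* 84 (2018) 95–112.

[23] J. Buczyński, T. Januszkiewicz, J. Jelisiejew and M. Michałek, Constructions of $k$-regular maps using finite local schemes, *J. Eur. Math. Soc.* 21 (2019) 1775–1808.

[24] J. Fogarty, Algebraic families on an algebraic surface, *Amer. J. Math.* 90 (1968) 511–521.

[25] J. Briançon, Description de $\mathrm{Hilb}^n\,\mathbb C\{x,y\}$, *Invent. Math.* 41 (1977) 45–89.

[26] H. Nakajima, *Lectures on Hilbert Schemes of Points on Surfaces*, American Mathematical Society, 1999.

[27] T. W. Anderson and H. Rubin, Statistical inference in factor analysis, *Proc. Third Berkeley Symp. Math. Statist. Probab.* 5 (1956) 111–150.

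[28] F. Andersson and M. Carlsson, Alternating projections on nontangential manifolds, *Constr. Approx.* 38 (2013) 489–525.
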